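# The Euclidean Distance Degree of Deep Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Euclidean distance (ED) degree of the decision boundary of a polynomial neural network with generic parameters, for every depth, all layer widths and all activation degrees. The answer is an explicit product of triangular matrices, one for each hidden layer. Alexandr, Duan and Montúfar had settled shallow, wide and width-one architectures and left the general case open. Our formula also covers the loci where several classes tie, and the product rule holds for arbitrary polynomial layers. We then count real critical points in the infinite-width limit. We determine their expected number up to an absolute constant factor, uniformly in the input dimension, depth, activation degree and test point. We also obtain its exact asymptotics for large degree or depth. In dimension $n\ge2$, the previous result was an upper bound $C_{n,\xi}\,d^{n/2}$ for one hidden layer.

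*MSC classes:* 14C17, 14Q65, 60G15, 90C23, 68T07

## 1 Introduction

The robustness radius of a classifier at a test point is the distance from that point to the decision boundary. For a polynomial network, this distance can be computed by listing the critical points of the squared distance on an algebraic variety. Alexandr, Duan and Montúfar (2026), henceforth ADM, proposed the number of these critical points as a measure of the cost of exact verification. They asked how it depends on the architecture, both over $\mathbb C$, where it is the ED degree, and over $\mathbb R$.

Over $\mathbb C$, they found the generic ED degree in three cases: a single hidden layer, hidden layers at least as wide as the input, and a wide layer followed by layers of width one. Most networks that narrow with depth fall outside these cases. For such networks they reported eight numerical values and stated the general problem as open.

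Over $\mathbb R$, they studied an infinitely wide shallow network with $n$ inputs and activation $t^d$. They bounded the expected count by $C_{n,\xi}\,d^{n/2}$, with an unspecified dependence on $n$ and on the test point $\xi$, and evaluated it for $n=1$.

We solve the complex problem for all architectures. We also replace the real upper bound by two-sided estimates that hold at every depth.

### 1.1 Contributions

- In Section 3.1, we give a closed formula for the generic ED degree of every fully connected polynomial network (Theorem 3.1). It reproduces all eight values computed by ADM. It also shows how each bottleneck affects the complexity (Corollary 3.3) and counts the solutions of the multiclass KKT equations (Corollary 3.4).
- In the same section, we prove that the underlying product rule holds for any polynomial maps separated by generic affine layers (Theorem 3.5).
- In Section 3.2, we determine the expected real ED degree of deep infinite-width networks up to absolute constants, together with an asymptotic formula whose error is uniform in $n$ and $\xi$ (Theorem 3.6). In particular, the exponent $n/2$ of ADM is sharp, and we identify the leading constant (Corollary 3.7).

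### 1.2 Related Works

**ED degrees of neural networks.** The ED degree was introduced by Draisma et al. (2016). The closest work to ours is ADM. More recently, Mullane (2026) computed the ED degree of the boundary of one scalar rank-one lightning self-attention layer. Like us, he starts from the Euler characteristic formula of Maxim, Rodriguez and Wang (2020). He then analyzes the singularities at infinity, a step that our product rule avoids. Graziani (2026) studies a different ED degree, that of the variety of functions represented by a shallow network.

**Generic linear sections.** Aluffi (2013) related Euler characteristics of generic linear sections to Chern classes. We rely on Maxim, Rodriguez, Wang and Wu (2024), who express them, for any affine variety, through the bidegrees of its conormal variety. Our Lemmas A.1 and A.2 are affine counterparts of the product formula for cones of Aluffi and Marcolli (2011) and of the formulas for generic translates of Schürmann (2017) and Esterov (2018).

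**Random hypersurfaces.** Gayet and Welschinger (2016) counted critical points of a fixed Morse function on Kostlan-type hypersurfaces of growing degree in a fixed dimension. The constant in our Corollary 3.7(i) has the same form as theirs. We use the link between Kac–Rice integrals and the GOE eigenvalue density due to Fyodorov (2004); see also Auffinger and Ben Arous (2013). Uniformity in the test point comes from a volume argument modeled on Milnor (1978) and Brito, Langevin and Rosenberg (1981).

## 2 Networks and Their Decision Boundaries

**Notation.** We write $[k]=\{1,\dots,k\}$ and $d_u(x)=\sum_i(x_i-u_i)^2$, and we set $0^0=1$. The topological Euler characteristic is denoted by $\chi$. A property is *generic* if it holds on a nonempty Zariski open set, and hence for almost all real parameters. The ED degree of a smooth variety $V\subset\mathbb C^n$ is the number of critical points of $d_u$ on $V$ for generic $u$.

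**Networks.** A network with architecture $(n,h_1,\dots,h_s,k)$ is a map
$$f_\theta=g_{s+1}\circ\sigma_s\circ g_s\circ\cdots\circ\sigma_1\circ g_1:\mathbb C^n\to\mathbb C^k .$$
The maps $g_\ell$ are affine, and their weights and biases form the parameter $\theta$. The map $\sigma_\ell:\mathbb C^{h_\ell}\to\mathbb C^{h_\ell}$ applies to each coordinate a fixed polynomial of degree $d_\ell\ge1$, not necessarily a monomial. The total degree is $D=d_1\cdots d_s$.

**Boundaries.** For a set $I\subset[k]$ of $r+1\ge2$ classes, let
$$\mathcal V_I^\theta=\{x\in\mathbb C^n: f_{\theta,i}(x)=f_{\theta,j}(x)\text{ for all }i,j\in I\}.$$
For $r=1$ this is the decision boundary studied by ADM. For generic output biases, $0$ is a regular value of the $r$ logit differences. Hence, for generic $\theta$, the variety $\mathcal V_I^\theta$ is empty or smooth of codimension $r$.

## 3 ED Degree of Deep Networks

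### 3.1 Generic ED Degree for All Architectures

The results of this subsection are proved in Appendix A.

**Theorem 3.1.** *For any architecture $(n,h_1,\dots,h_s,k)$, any activations of degrees $d_1,\dots,d_s$, and generic $\theta$, the ED degree of $\mathcal V_I^\theta$ with $|I|=r+1$ is*
$$
E_r=\sum_{\substack{n\ge j_1\ge\cdots\ge j_s\ge j_{s+1}=r\\ j_\ell\le h_\ell\ \text{for all }\ell\in[s]}}\ \prod_{\ell=1}^s\binom{j_\ell-1}{j_{\ell+1}-1}\,d_\ell^{\,j_{\ell+1}}(d_\ell-1)^{\,j_\ell-j_{\ell+1}} .\tag{1}
$$
*In particular, the decision boundary between two classes has ED degree $E_1$.*

To evaluate (1), define the lower triangular matrix
$$
T(h,d)_{ij}=\begin{cases}\binom{i-1}{j-1}d^{\,j}(d-1)^{i-j}&\text{if }1\le j\le i\le h,\\0&\text{otherwise.}\end{cases}\tag{2}
$$
Start with the row vector whose first $n$ entries are $1$ and whose other entries are $0$. Multiply it successively by $T(h_1,d_1),\dots,T(h_s,d_s)$. The $r$-th entry of the result is $E_r$.

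**Example 3.2.** The table compares (1) with the numerical values in Table 1 of ADM. The third column shows the last matrix multiplication.

| $(n,[h_1,\dots,h_s])$ | $d$ | Formula (1) | ADM |
|---|---|---|---|
| $(3,[3,2])$ | 2 | $(6+12)\cdot2$ | 36 |
| $(3,[3,2])$ | 3 | $21\cdot3+45\cdot6$ | 333 |
| $(3,[2,3])$ | 3 | $9\cdot3+9\cdot6$ | 81 |
| $(4,[4,3])$ | 2 | $(8+24+32)\cdot2$ | 128 |
| $(4,[4,2])$ | 2 | $(8+24)\cdot2$ | 64 |
| $(5,[5,3])$ | 2 | $(10+40+80)\cdot2$ | 260 |
| $(3,[3,2,2])$ | 2 | $(36+48)\cdot2$ | 168 |
| $(3,[3,3,2])$ | 2 | $(52+112)\cdot2$ | 328 |

The widths enter the formula only through the running minima $m_\ell=\min\{n,h_1,\dots,h_\ell\}$.

**Corollary 3.3.** *Suppose that all $d_\ell\ge2$.*

*(i) For fixed degrees, $E_1$ is a strictly increasing function of $(m_1,\dots,m_s)$ in the coordinatewise order. It equals the generic hypersurface value $D\sum_{i=0}^{n-1}(D-1)^i$ if and only if all $h_\ell\ge n$.*

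*(ii) If all $d_\ell=d$, then $E_1$ is a polynomial in $d$ of degree $m_1+\dots+m_s$, with leading coefficient $\prod_{\ell<s}\binom{m_\ell-1}{m_{\ell+1}-1}$.*

*(iii) If $s\ge2$, $d_1=2$, $h_1\ge n$, and the later layers are fixed, then $E_1$ is a polynomial in $n$ of degree $h_2$.*

For instance, the quadratic network $(n,n,2,k)$ has ED degree $4n^2$, whereas $(n,n,n,k)$ has ED degree $2(3^n-1)$.

The values $E_r$ with $r>1$ govern the projection onto the part of the boundary where two classes $c,c'$ have the largest logits. The equations in the KKT system of this problem are
$$
x-u+\sum_{i\ne c}\lambda_i\nabla(f_{\theta,i}-f_{\theta,c})=0,\qquad f_{\theta,c'}=f_{\theta,c},\qquad \lambda_i(f_{\theta,i}-f_{\theta,c})=0\quad(i\ne c,c').\tag{3}
$$

**Corollary 3.4.** *For generic $\theta$ and $u$, system (3) has exactly $\sum_{r=1}^{k-1}\binom{k-2}{r-1}E_r$ complex solutions.*

Theorem 3.1 follows from a rule that does not require coordinatewise activations. Let $\sigma:\mathbb C^a\to\mathbb C^b$ be any polynomial map. For $i\ge0$ and $j\ge1$, let $e_{ij}(\sigma)$ be the Euler characteristic of $(g'\circ\sigma\circ g)^{-1}(0)$ for generic affine maps $g:\mathbb C^i\to\mathbb C^a$ and $g':\mathbb C^b\to\mathbb C^j$. Define the *transfer matrix* of $\sigma$ by
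$$T(\sigma)_{ij}=(-1)^{i-j}\big(e_{ij}(\sigma)-e_{i-1,j}(\sigma)\big),\qquad i,j\ge1 .$$
The zero set is empty for $j>i$, and $e_{ij}=e_{aj}$ for $i\ge a$. Thus $T(\sigma)_{ij}=0$ unless $j\le i\le a$.

**Theorem 3.5.** *Let $\sigma_1,\dots,\sigma_s$ be arbitrary polynomial maps between affine spaces. Let $F=g_{s+1}\circ\sigma_s\circ\cdots\circ\sigma_1\circ g_1:\mathbb C^n\to\mathbb C^r$, where the $g_\ell$ are generic affine maps. Then*
$$\operatorname{EDdegree}\big(F^{-1}(0)\big)=\sum_{i=1}^n\big(T(\sigma_1)\cdots T(\sigma_s)\big)_{ir}.$$

### 3.2 Expected Real ED Degree at Every Depth

Fix the activation $t^d$ with $d\ge2$. Define kernels on $\mathbb R^n$ by
$$K_0(x,x')=1+\frac{x^\top x'}n,\qquad K_\ell(x,x')=\mathbb E\big[Z(x)^dZ(x')^d\big]\quad\text{for }Z\sim\mathcal{GP}(0,K_{\ell-1}),$$
and let $f\sim\mathcal{GP}(0,K_s)$. This is the neural network Gaussian process (Lee et al., 2018) with $s$ hidden layers and biases in the first layer only. For $s=1$ it is exactly the model of ADM. As in their work, for $\xi\in\mathbb R^n$ we count
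$$\mathcal N=\#\{(x,\lambda)\in\mathbb R^n\times(\mathbb R\setminus\{0\}): f(x)=0,\ x-\xi+\lambda\nabla f(x)=0\}.$$
Set
$$\alpha=\Big(\frac{d^2}{2d-1}\Big)^{s},\qquad \gamma=\frac{2d-1}{2d-3}\,(\alpha-1),\qquad \omega=\frac2{2d-1}.$$
Let $G_l$ be an $l\times l$ GOE matrix, with variance $1$ off the diagonal and $2$ on it. Let $\zeta,\eta$ be standard normal variables, independent of each other and of $G_l$. Put $\mu_l=\mathbb E|\zeta|^l$ and
$$A_{n,d}=\frac{\mu_1}{\mu_n}\,\mathbb E\big|\det(G_{n-1}+\sqrt\omega\,\eta I)\big| .$$

**Theorem 3.6.** *There are absolute constants $c,C>0$ such that, for all $n,s\ge1$, $d\ge2$ and $\xi\in\mathbb R^n$,*
$$c\,\sqrt{\alpha\gamma^{\,n-1}}\ \le\ \mathbb E\mathcal N\ \le\ C\,\sqrt{\alpha\gamma^{\,n-1}} .$$
*Moreover, $c\le A_{n,d}\le C$ and*
$$\left|\frac{\mathbb E\mathcal N}{\sqrt{\alpha\gamma^{\,n-1}}}-A_{n,d}\right|\le\frac C{\sqrt\gamma}.$$

The proof is in Appendix B. Since $\gamma\to\infty$ when $d\to\infty$ or $s\to\infty$, the last estimate gives an asymptotic equivalent in both limits, uniformly in $n$ and $\xi$. Substituting the values of $\alpha$, $\gamma$ and $\omega$ gives the following.

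**Corollary 3.7.** *(i) For fixed $n$ and $s$, uniformly in $\xi$,*
$$\mathbb E\mathcal N\sim\frac{\mu_1\,\mathbb E|\det G_{n-1}|}{\mu_n}\Big(\frac d2\Big)^{sn/2}\qquad(d\to\infty).$$
*(ii) For $s=1$ and all $n,d,\xi$, the expectation $\mathbb E\mathcal N$ is within an absolute constant factor of*
$$\frac d{\sqrt{2d-1}}\Big(\frac{d-1}{\sqrt{2d-3}}\Big)^{n-1}.$$

**Remark 3.8.** ADM compared the real count with the square root of the complex one. Part (i) confirms this order of growth in $d$. Part (ii) shows that the comparison fails as the input dimension grows. For $d=2$ the expected real count stays bounded, although a wide shallow network has ED degree $2n$. For $d=3$ it has order $(4/3)^{n/2}$, while the ED degree is $3(2^n-1)$.

## 4 Conclusion

The generic ED degree of a polynomial network can be computed one layer at a time. For coordinatewise activations this gives the closed formula (1). For other modules separated by generic affine layers, such as lightning self-attention, it reduces the deep problem to finding one transfer matrix per module. Our real count concerns infinite width with biases in the first layer. It does not cover finite widths or biases in later layers.

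## Appendix A. Generic ED Degree

### A.1 Euler Characteristics of Generic Affine Sections

We use integration of complex algebraically constructible functions with respect to $\chi$. Integration along the fibers of a morphism $\pi$ gives a constructible function $\pi_*\varphi$, and $\int(\pi_*\varphi)\,\psi\,d\chi=\int\varphi\,(\psi\circ\pi)\,d\chi$.

In particular, an Euler integral that depends algebraically on parameters in an affine space is constant on a dense Zariski open set. This generic value can be computed by choosing some parameters generically first and the others afterwards, in any order. Indeed, a dense open subset of a product meets a generic slice in a dense open subset.

For a constructible function $\varphi$ on $\mathbb C^a$, let $\chi_j(\varphi)$ be the generic value of $\int\varphi\circ g\,d\chi$ over affine maps $g:\mathbb C^j\to\mathbb C^a$. For $j\le a$ this is the integral of $\varphi$ over a generic affine $j$-plane, and for $j\ge a$ it is $\int\varphi\,d\chi$. Put $\chi_j=0$ for $j<0$, and
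$$c_j(\varphi)=\chi_j(\varphi)-\chi_{j-1}(\varphi),\qquad P_\varphi(t)=\sum_{j=0}^a c_j(\varphi)\,t^j .$$

We use three published results.

**(F1)** If $V\subset\mathbb C^n$ is closed, smooth and of pure dimension, then $\operatorname{EDdegree}(V)=(-1)^{\dim V}\chi(V\setminus Q)$, where $Q=\{d_u=u_0\}$ and $(u_0,u)\in\mathbb C^{n+1}$ is generic (Maxim, Rodriguez and Wang, 2020).

**(F2)** The local Euler obstructions $\mathrm{Eu}_X$ of the irreducible closed subvarieties $X\subset\mathbb C^a$ form a basis of the group of constructible functions, and $\mathrm{Eu}_{X\times Y}(x,y)=\mathrm{Eu}_X(x)\,\mathrm{Eu}_Y(y)$ (MacPherson, 1974).

**(F3)** Let $T^*_X\subset\mathbb C^a\times\mathbb C^a$ be the conormal variety of such an $X$. Write the class of its closure in $\mathbb P^a\times\mathbb P^a$ as $\sum_ib_i[\mathbb P^i\times\mathbb P^{a-i}]$. Then $b_i=(-1)^{\dim X-i}\,c_{a-i}(\mathrm{Eu}_X)$. This is the formula following Theorem 1.4 of Maxim, Rodriguez, Wang and Wu (2024), combined with the standard identity $\mathrm{Eu}_{X\cap L}=\mathrm{Eu}_X|_L$ for a generic affine subspace $L$. It requires no hypothesis at infinity.

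**Lemma A.1.** *Let $\varphi$ and $\psi$ be constructible on $\mathbb C^a$ and $\mathbb C^b$, and let $(\varphi\boxtimes\psi)(x,y)=\varphi(x)\psi(y)$. Then $P_{\varphi\boxtimes\psi}=P_\varphi P_\psi$.*

*Proof.* By bilinearity and (F2), we may take $\varphi=\mathrm{Eu}_X$ and $\psi=\mathrm{Eu}_Y$. Let $C_X(t_1,t_2)=\sum_jb_{a-j}t_1^jt_2^{a-j}$ be the multidegree of $\overline{T_X^*}\subset\mathbb P^a\times\mathbb P^a$. By (F3),
$$P_{\mathrm{Eu}_X}(t)=(-1)^{\operatorname{codim}X}C_X(-t,1).$$
It therefore suffices to prove that $C_{X\times Y}=C_XC_Y$.

Let $R_X$ be the coordinate ring of $T_X^*$, with base coordinates $x$ and fiber coordinates $p$. Since $T^*_X$ is invariant under scaling of $p$, this ring is graded by the degree in $p$. Let $R^{i,j}_X\subset R_X$ be the image of the polynomials of degree at most $i$ in $x$ that are homogeneous of degree $j$ in $p$. Set $R_X^{-1,j}=0$ and
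$$\mathcal H_X(t_1,t_2)=\sum_{i,j\ge0}\dim\big(R_X^{i,j}/R_X^{i-1,j}\big)\,t_1^it_2^j .$$
We have $T^*_{X\times Y}=T_X^*\times T_Y^*$. Hence $R_{X\times Y}=R_X\otimes R_Y$, with the tensor product grading and filtration, and $\mathcal H_{X\times Y}=\mathcal H_X\mathcal H_Y$.

Dehomogenization identifies the part of bidegree $(i,j)$ of the bihomogeneous coordinate ring of $\overline{T^*_X}$ with $\bigoplus_{j'\le j}R_X^{i,j'}$. The Hilbert series of that ring is therefore $\mathcal H_X/((1-t_1)(1-t_2))$, and its $K$-polynomial is
$$\mathcal K_X=(1-t_1)^a(1-t_2)^a\,\mathcal H_X.$$
It follows that $\mathcal K_{X\times Y}=\mathcal K_X\mathcal K_Y$. The multidegree $C_X$ is the lowest-degree homogeneous part of $\mathcal K_X(1-t_1,1-t_2)$ (Miller and Sturmfels, 2005, Section 8.5), so it is multiplicative as well. ∎

**Lemma A.2.** *For $\varphi,\psi$ as above and a generic affine map $g:\mathbb C^a\to\mathbb C^b$,*
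$$\int_{\mathbb C^a}\varphi\cdot(\psi\circ g)\,d\chi=\sum_{j\ge0}\chi_{a-j}(\varphi)\,c_j(\psi).$$

*Proof.* The left side is the integral of $\varphi\boxtimes\psi$ over the graph of $g$. Graphs of affine maps form a dense open subset of the variety of affine $a$-planes in $\mathbb C^{a+b}$. The left side therefore equals $\chi_a(\varphi\boxtimes\psi)$. By Lemma A.1, this is $\sum_{i+j\le a}c_i(\varphi)c_j(\psi)$. Summing over $i$ gives the claim. ∎

### A.2 Proof of Theorem 3.5

**Step 1: composition.** Let $\sigma:\mathbb C^a\to\mathbb C^b$ and $\sigma':\mathbb C^{a'}\to\mathbb C^{b'}$ be polynomial maps. We show that
$$T(\sigma'\circ g\circ\sigma)=T(\sigma)\,T(\sigma')\tag{4}$$
for generic affine $g:\mathbb C^b\to\mathbb C^{a'}$. Only finitely many entries can be nonzero, so it suffices to treat one entry $(i,l)$.

Choose generic affine maps $g_0:\mathbb C^i\to\mathbb C^a$ and $g':\mathbb C^{b'}\to\mathbb C^l$. Let $\varphi=(\sigma\circ g_0)_*1$, and let $\psi$ be the indicator function of $(g'\circ\sigma')^{-1}(0)$. The definitions give $c_0(\psi)=0$ and, for $j\ge1$,
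$$\chi_{b-j}(\varphi)=e_{ij}(\sigma),\qquad c_j(\psi)=(-1)^{j-l}\,T(\sigma')_{jl}.$$
The zero set of $g'\circ\sigma'\circ g\circ\sigma\circ g_0$ has Euler characteristic $\int\varphi\cdot(\psi\circ g)\,d\chi$. By Lemma A.2,
$$e_{il}(\sigma'\circ g\circ\sigma)=\sum_{j\ge1}e_{ij}(\sigma)\,(-1)^{j-l}\,T(\sigma')_{jl}.$$
Subtracting the same identity for $i-1$ and multiplying by $(-1)^{i-l}$ proves (4).

By induction, $\Sigma=\sigma_s\circ g_s\circ\cdots\circ g_2\circ\sigma_1$ satisfies $T(\Sigma)=T(\sigma_1)\cdots T(\sigma_s)$ for generic $g_2,\dots,g_s$.

**Step 2: the distance function.** Let $Q=\{d_u=u_0\}$ with $u_0\ne0$, and let $\varphi$ be the indicator function of $\mathbb C^n\setminus Q$. For $1\le j\le n$, a generic affine $j$-plane meets $Q$ in a copy of $\{z_1^2+\dots+z_j^2=1\}$, which is homotopy equivalent to $S^{j-1}$. Hence $\chi_j(\varphi)=(-1)^j$ for $0\le j\le n$.

Let $\psi$ be the indicator function of $(g_{s+1}\circ\Sigma)^{-1}(0)$, and let $V=F^{-1}(0)$. Lemma A.2, applied to $g_1$, gives
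$$\chi(V\setminus Q)=\int\varphi\cdot(\psi\circ g_1)\,d\chi=\sum_{j=1}^n(-1)^{n-j}(-1)^{j-r}\,T(\Sigma)_{jr}.$$
Since the constant term of $g_{s+1}$ is generic, $V$ is empty or smooth of pure dimension $n-r$. The theorem now follows from (F1). ∎

### A.3 Proof of Theorem 3.1

The $r$ logit differences defining $\mathcal V^\theta_I$ are generic affine functions of the last hidden layer. By Theorem 3.5, it suffices to show that $T(\sigma)=T(h,d)$ when $\sigma(z)=(\phi_1(z_1),\dots,\phi_h(z_h))$ and every $\phi_l$ has degree $d$. Both matrices vanish outside the range $1\le j\le i\le h$.

Let $1\le i\le h$ and $j\geq 1$, and let $g(x)=Wx+b$ with $W\in\mathbb C^{h\times i}$ injective. Consider the linear system on $\mathbb P^i$ spanned by $x_0^d$ and the degree-$d$ homogenizations of the components of $\sigma\circ g$. On the hyperplane $x_0=0$, these homogenizations are nonzero multiples of $(Wx)_l^d$, so they have no common zero there. The system is therefore free of base points.

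The components of $g'\circ\sigma\circ g$ give $j$ generic members of this system. By Bertini's theorem, they cut out smooth, possibly empty, complete intersections of codimension $j$ in $\mathbb P^i$ and in the hyperplane at infinity. We compute both Euler characteristics from their Chern classes and subtract. With $B=dH/(1+dH)$, and $[H^i]$ denoting coefficient extraction,
$$e_{ij}(\sigma)=[H^i]\,(1+H)^{i+1}B^j-[H^{i-1}]\,(1+H)^iB^j=[H^i]\,(1+H)^iB^j .$$
This also holds for $i=0$, where both sides vanish. Hence $e_{ij}-e_{i-1,j}=[H^i]\,(1+H)^{i-1}B^j$. Write this coefficient as a residue and substitute $H=t/(1-t)$. We obtain
$$e_{ij}-e_{i-1,j}=[t^i]\Big(\frac{d\cdot t}{1+(d-1)t}\Big)^j=(-1)^{i-j}\binom{i-1}{j-1}d^{\,j}(d-1)^{i-j}.$$
This is (2). Expanding the matrix product gives (1). ∎

### A.4 Proofs of Corollaries 3.3 and 3.4

*Proof of Corollary 3.3.* For $r=1$, the sum (1) runs over the nonincreasing positive sequences with $j_\ell\le m_\ell$. Every term is positive, and $(m_1,\dots,m_s)$ is itself such a sequence. This gives strict monotonicity.

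If all $h_\ell\ge n$, the entries of the $\ell$-th matrix with $i\le n$ are $[t^i]\,\tau_{d_\ell}(t)^j$, where $\tau_d(t)=d\cdot t/(1-(d-1)t)$. Since $\tau_d\circ\tau_e=\tau_{de}$, we get $E_1=\sum_{i=1}^n[t^i]\,\tau_D=D\sum_{i=0}^{n-1}(D-1)^i$. This proves (i).

The term indexed by $(j_\ell)$ has degree $j_1+\dots+j_s$ in $d$, which proves (ii).

In (iii), summing the first factor over $j_1$ gives $2^{j_2}\binom n{j_2}$. Thus $E_1$ is a combination of $\binom n1,\dots,\binom n{h_2}$ with positive coefficients independent of $n$. ∎

*Proof of Corollary 3.4.* Assign to a solution of (3) the set $I\supset\{c,c'\}$ of classes tied with $c$ at $x$. Then $x$ is a critical point of $d_u$ on $\mathcal V_I^\theta$. It determines the multipliers, because the $|I|-1$ relevant gradients are independent.

Conversely, every critical point on $\mathcal V_I^\theta$ gives a solution, and its assigned set is exactly $I$. Indeed, for $J\supsetneq I$, the normal spaces of $\mathcal V_I^\theta$ along $\mathcal V_J^\theta$ sweep out a set of dimension less than $n$, which a generic $u$ avoids. There are $\binom{k-2}{r-1}$ sets $I$ of size $r+1$. ∎

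## Appendix B. Expected Real ED Degree

Throughout this appendix, $m=n-1$, and $c,C$ denote positive absolute constants that may change from line to line. We use the inequalities $\omega\le2/3$ and $\gamma\ge(d-1)^2/(2d-3)\ge1$. We also use $\mu_l=2^{l/2}\Gamma(\frac{l+1}2)/\sqrt\pi$, which gives
$$c\sqrt{l+1}\le\mu_{l+1}/\mu_l\le C\sqrt{l+1}.$$

### B.1 A Kac–Rice Formula on the Hemisphere

Dividing $x$ and $\xi$ by $\sqrt n$ preserves $\mathcal N$, so we may assume $K_0=1+x^\top x'$. Let $q=1+\|x\|^2$. The map $y(x)=(1,x)/\sqrt q$ identifies $\mathbb R^n$ with the open hemisphere $S^n_+$.

Let $\Phi(\rho)=\mathbb E[U^dU'^d]/(2d-1)!!$ for standard normal variables $U,U'$ with correlation $\rho$. By induction on $s$, the normalized field $g=f/\sqrt{K_s(x,x)}$ has covariance $\Psi(\langle y,y'\rangle)$, where $\Psi$ is the $s$-fold iterate of $\Phi$. Gaussian integration by parts gives
$$\Phi'(1)=a:=\frac{d^2}{2d-1},\qquad\Phi''(1)=\frac{d^2(d-1)^2}{(2d-1)(2d-3)}=\frac{2d-1}{2d-3}\,a(a-1).$$
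By the chain rule, this relation between the first two derivatives is preserved under iteration. Hence
$$\Psi'(1)=\alpha,\qquad\beta:=\Psi''(1)=\alpha\gamma,\qquad\beta+\alpha-\alpha^2=\omega\beta .$$

Write $x=\xi+R\nu$ with $R>0$ and $\nu\in S^m$. Put $\tau=\langle x,\nu\rangle$ and $p=1+\tau^2\le q$. In the round metric of $S^n_+$, the level set of $d_\xi$ through $y$ has unit normal
$$N=(-\tau,\nu)/\sqrt p .$$
Let $S_y$ be its shape operator, that is, the derivative of $N$ along the tangent space $\{y,N\}^\perp$. For $X,X'\perp\nu$, differentiation gives
$$\langle dN(X),dy(X')\rangle=\frac{\langle X,X'\rangle}{R\sqrt{pq}},\qquad\langle dy(X),dy(X')\rangle=\frac{\langle X,X'\rangle}q-\frac{\langle x,X\rangle\langle x,X'\rangle}{q^2}.$$
The component of $x$ orthogonal to $\nu$ has squared norm $q-p$. Therefore, for $m\ge1$ and some unit vector $e$,
$$S_y=\kappa I+\delta\,ee^\top,\qquad\kappa=\frac1R\sqrt{\frac qp}>0,\qquad\delta=\kappa\Big(\frac qp-1\Big)\ge0.\tag{5}$$

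**Lemma B.1.** *Let $Y$ be uniform on $S^n_+$ and independent of $G_m,\eta,\zeta$. Put $M=G_m+\sqrt\omega\,\eta I$ and $\varepsilon=\gamma^{-1/2}$. Then*
$$\frac{\mathbb E\mathcal N}{\sqrt{\alpha\gamma^m}}=\frac1{\mu_n}\,\mathbb E\big[\,|\zeta|\,|\det(M+\varepsilon\zeta S_Y)|\,\big].$$

*Proof.* Differentiating the covariance shows that, at a fixed point and in an orthonormal frame, $\nabla g\sim N(0,\alpha I)$ is independent of $(g,\nabla^2g)$. It also gives
$$\mathbb E[g\,g_{ij}]=-\alpha\delta_{ij},\qquad\mathbb E[g_{ij}g_{kl}]=\beta(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+(\beta+\alpha)\delta_{ij}\delta_{kl}.$$
Conditionally on $g=0$, the restriction of $\nabla^2g$ to $\{y,N\}^\perp$ therefore has the law of $\sqrt\beta\,M$.

Let $e_1,\dots,e_m$ be a local orthonormal frame tangent to the level sets. The field $Z=(g,e_1g,\dots,e_mg)$ is smooth and Gaussian, and its value at each point has density $(2\pi)^{-n/2}\alpha^{-m/2}$ at the origin. At a zero of $Z$, its Jacobian has absolute determinant
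$$|Ng|\cdot\big|\det\big(\nabla^2g|_{\{y,N\}^\perp}-(Ng)\,S_y\big)\big|.$$
Almost surely, $f(\xi)\neq0$ and all zeros of $Z$ are nondegenerate (Azaïs and Wschebor, 2009, Proposition 6.5). In that case the zeros correspond bijectively to the pairs counted by $\mathcal N$.

Apply the Kac–Rice formula (ibid., Theorem 6.2) on a countable partition of $S^n_+\setminus\{y(\xi)\}$ subordinate to such frames, and write $Ng=-\sqrt\alpha\,\zeta$. This gives
$$\mathbb E\mathcal N=(2\pi)^{-n/2}\operatorname{vol}(S^n_+)\,\alpha^{(1-m)/2}\beta^{m/2}\,\mathbb E\big[|\zeta|\,|\det(M+\varepsilon\zeta S_Y)|\big].$$
Finally, $(2\pi)^{-n/2}\operatorname{vol}(S^n_+)=1/\mu_n$. ∎

For $n=1$, the lemma gives $\mathbb E\mathcal N=\sqrt\alpha$, and $A_{1,d}=1$. This proves Theorem 3.6 in that case. From now on, $m\ge1$.

### B.2 Removing the Dependence on the Test Point

Regard $\kappa$ and $\delta$ as functions of $Y$. Let $\Theta$ have density proportional to $\sin^m\theta$ on $(0,\pi/2)$.

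**Lemma B.2.** *For every $\xi$ and every polynomial $\psi$ of degree at most $m$,*
$$\mathbb E\big[m\,\psi(\kappa)+\delta\,\psi'(\kappa)\big]=m\,\mathbb E\,\psi(\cot\Theta).$$

*Proof.* Fix $t\in(0,\pi/2)$ and consider the map $\phi=(\cos t)\,y+(\sin t)\,N$, with values in $S^n$. On $\{y,N\}^\perp$ its differential is $\cos t\,I+\sin t\,S_y$. The component of $d\phi(N)$ along the unit vector $(\cos t)N-(\sin t)y$ is $1$. Hence the Jacobian of $\phi$ is $\det(\cos t\,I+\sin t\,S_y)$.

In the coordinates $(R,\nu)$, the map $\phi$ extends smoothly to $[0,\infty]\times S^m$, with $1/R$ as coordinate near $R=\infty$. At $R=0$, it is a diffeomorphism onto the boundary of the cap of radius $t$ about $y(\xi)$. At $R=\infty$, we have $y=(0,\nu)$ and $N=(-1,0)$. There $\phi$ is a diffeomorphism onto the boundary of the cap of radius $\pi/2+t$ about $(1,0)$.

Neither these caps nor the image of $\phi$ contain $(-1,0)$, and the volume form is exact away from that point. By Stokes' theorem, $\int_{S^n_+}\det(\cos t\,I+\sin t\,S_y)\,dy$ is a signed sum of the volumes of the two caps. The boundary maps vary continuously with $\xi$, so the signs do not depend on $\xi$. The integral is therefore independent of $\xi$ for every $t$.

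It follows that each coefficient of the polynomial $z\mapsto\mathbb E\det(I+zS_Y)$ is independent of $\xi$. These coefficients are finite because $S_y$ is positive definite. By (5), the coefficient of $z^j$ is
$$\binom mj\,\mathbb E\Big[\kappa^j+\frac jm\,\delta\kappa^{j-1}\Big].$$
For $\xi=0$ we have $\delta=0$, and $\kappa=1/R$ has the law of $\cot\Theta$. This proves the claim for $\psi(u)=u^j$ with $0\le j\le m$, and hence in general. ∎

### B.3 Bounds for Shifted GOE Determinants

For $l\ge0$, define
$$F_l(t)=\mathbb E|\det(G_l+tI)|,\qquad Q_l(t)=\mu_{l+1}\sum_{0\le j\le l/2}\frac{(t^2/4)^j}{j!}+|t|^l .$$

**Lemma B.3.** *(a) We have $F_l(t)\le C\mu_{l+1}e^{t^2/4}$ for all $t$, and $F_l(t)\ge c\,\mu_{l+1}$ for $|t|\le1$.*

*(b) We have $F_l(t)\le C\,Q_l(t)$ for all $t$.*

*Proof.* (a) Let $\rho_l$ be the mean eigenvalue density of $G_l$, with total mass $l$. The joint eigenvalue density gives the identity of Fyodorov (2004),
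$$F_l(t)=2\sqrt\pi\,\mu_l\,e^{t^2/4}\rho_{l+1}(t).$$
The Wegner estimate for the GOE states that $\rho_l\le C\sqrt l$ (Aizenman et al., 2017, Theorem 1). This gives the upper bound.

Moreover, $l^{-1/2}\rho_l(\sqrt l\,x)\to\frac1{2\pi}\sqrt{4-x^2}$ uniformly on compact subsets of $(-2,2)$ (Forrester, Frankel and Garoni, 2006; Shamis, 2013). Each $\rho_l$ is positive and continuous, so $\rho_l\ge c\sqrt l$ on $[-1,1]$. This gives the lower bound.

(b) We may assume that $l\ge1$ and $t\ge0$. There are three ranges.

*Case $t^2\le l$.* By Markov's inequality, a Poisson variable with mean $t^2/4$ is at most $l/2$ with probability at least $1/2$. The sum in $Q_l$ is therefore at least $\frac12e^{t^2/4}$, and (a) applies.

*Case $t^2=zl$ with $1\le z\le4$.* Stirling's formula gives $\mu_{l+1}\le C\sqrt l\,(l/e)^{l/2}$. By (a),
$$F_l(t)/t^l\le C\sqrt l\,\exp\Big(l\Big(\frac z4-\frac12-\frac{\log z}2\Big)\Big).$$
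The function of $z$ in the exponent is convex and is less than $-1/6$ at $z=1$ and $z=4$. Hence $F_l(t)\le Ct^l$.

*Case $t^2\ge4l$.* By the tridiagonal model (Dumitriu and Edelman, 2002), $\det(G_l+tI)$ has the law of $D_l$, where
$$D_0=1,\qquad D_1=t+a_1,\qquad D_j=(t+a_j)D_{j-1}-b_jD_{j-2},$$
with independent $a_j\sim N(0,2)$ and $b_j\sim\chi^2_{j-1}$. Put $u_j=\mathbb ED_j^2$ and $v_j=\mathbb E[D_jD_{j-1}]$. Then $u_1=t^2+2$ and $v_1=t$. For $j\ge2$,
$$v_j=tu_{j-1}-(j-1)v_{j-1},\qquad u_j=(t^2+2)u_{j-1}-2t(j-1)v_{j-1}+(j^2-1)u_{j-2}.$$

We claim that $v_j\ge\frac t2u_{j-1}$ for $1\le j\le l$. This is clear for $j=1$. If it holds for $j-1$, then the Cauchy–Schwarz inequality $v_{j-1}^2\le u_{j-1}u_{j-2}$ gives $v_{j-1}\le\frac2tu_{j-1}$. Hence $v_j\ge\big(t-\frac{2(j-1)}t\big)u_{j-1}\ge\frac t2u_{j-1}$.

The claim and $t^2\ge j+1$ give $u_j\le(t^2+2)u_{j-1}$. Therefore $F_l(t)^2\le(t^2+2)^l\le e^{1/2}t^{2l}$. ∎

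### B.4 Proof of Theorem 3.6

We have $A_{n,d}=\mu_1\,\mathbb EF_m(\sqrt\omega\,\eta)/\mu_{m+1}$. Lemma B.3(a) and $\omega\le2/3$ give $c\le A_{n,d}\le C$.

For $L\in(0,\infty]$, write $\mathbf 1_L$ for the indicator of the event $|\zeta|\le L$. Set
$$\Delta=\big|\det(M+\varepsilon\zeta S_Y)-\det M\big|.$$
The remaining assertions will follow from the estimate
$$\mathbb E\big[|\zeta|\,\mathbf 1_L\,\Delta\big]\le C\,\varepsilon\,\mu_n\,\mathbb E\big[\zeta^2\mathbf 1_L\big].\tag{6}$$

**Step 1: reduction to scalar shifts.** Following (5), we pass from $M$ to $M+\varepsilon\zeta\kappa I$, and then add $\varepsilon\zeta\delta\,ee^\top$. The derivative of $\det(M+\varepsilon\zeta uI)$ in $u$ is $\varepsilon\zeta$ times the sum of the $m$ principal minors of size $m-1$. The rank-one term adds $\varepsilon\zeta\delta$ times the determinant of the compression to $e^\perp$. By orthogonal invariance of $G_m$,
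$$\mathbb E\big[|\zeta|\mathbf 1_L\Delta\mid Y\big]\le\varepsilon\Big(m\int_0^\kappa J(u)\,du+\delta J(\kappa)\Big),\tag{7}$$
where
$$J(u)=\mathbb E\big[\zeta^2\mathbf 1_LF_{m-1}(T_u)\big],\qquad T_u=\sqrt\omega\,\eta+\varepsilon u\zeta .$$

**Step 2: a polynomial bound for $J$.** The function $Q_{m-1}$ is even and convex, so $\mathbb E[Q_{m-1}(T_u)\mid\zeta]$ is nondecreasing in $|\zeta|$. The indicator $\mathbf 1_L$ is nonincreasing in $|\zeta|$. We apply Chebyshev's association inequality under the probability measure $\zeta^2\,d\mathbb P$. With Lemma B.3(b), this gives
$$J(u)\le C\,\mathbb E[\zeta^2\mathbf 1_L]\;\mathbb E[\zeta^2Q_{m-1}(T_u)].$$
The variance of $T_u$ is at most $w=w(u):=\frac23+u^2$. By Hölder's inequality, $\mathbb E[\zeta^2|T_u|^j]\le\mu_{j+2}w^{j/2}$. Since $\mu_{2j+2}\le(2j+1)2^jj!$ and $\sum_{j\geq0}(2j+1)2^{-j}=6$, we obtain
$$\mathbb E[\zeta^2Q_{m-1}(T_u)]\le6\mu_m\max(1,w)^{(m-1)/2}+\mu_{m+1}w^{(m-1)/2}\le C\mu_n\big(m^{-1/2}+w^{(m-1)/2}\big).$$

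Let $\iota\in\{0,1\}$ have the parity of $m-1$. Define a polynomial $\psi$ of degree $m$ by
$$\psi(0)=0,\qquad\psi'(u)=m^{-1/2}+(1+u)^\iota\,w(u)^{(m-1-\iota)/2}.$$
For $u\ge0$ we have $\sqrt w\le1+u\le2\sqrt w$, so
$$m^{-1/2}+w^{(m-1)/2}\le\psi'(u)\le m^{-1/2}+2w^{(m-1)/2}.$$
Hence $J(u)\le C\mu_n\,\mathbb E[\zeta^2\mathbf 1_L]\,\psi'(u)$. Inserting this into (7) and applying Lemma B.2 gives
$$\mathbb E\big[|\zeta|\mathbf 1_L\Delta\big]\le C\varepsilon\mu_n\,\mathbb E[\zeta^2\mathbf 1_L]\cdot m\,\mathbb E\,\psi(\cot\Theta).$$

**Step 3: the last factor is bounded.** On $[0,\frac12]$ we have $w\le\frac{11}{12}$. For $u\ge\frac12$ we have $\sqrt w\le2u=w'(u)$. Integrating the upper bound for $\psi'$ therefore gives
$$m\,\psi(u)\le\sqrt m\,u+m\Big(\frac{11}{12}\Big)^{(m-1)/2}+4\,w(u)^{m/2}.$$
The middle term is bounded in $m$. Let $I_m=\int_0^{\pi/2}\sin^m\theta\,d\theta$, so that $I_m\ge c/\sqrt m$. Then
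$$\mathbb E\cot\Theta=\frac1{mI_m}\le\frac C{\sqrt m},\qquad\mathbb E\,w(\cot\Theta)^{m/2}=\frac1{I_m}\int_0^{\pi/2}\Big(1-\frac{\sin^2\theta}3\Big)^{m/2}d\theta\le C .$$
Thus $m\,\mathbb E\psi(\cot\Theta)\le C$, which proves (6).

**Step 4: conclusion.** Let $\mathcal R=\mathbb E\mathcal N/\sqrt{\alpha\gamma^m}$. Lemma B.1 and (6) with $L=\infty$ give $|\mathcal R-A_{n,d}|\le C\varepsilon$. Since $\varepsilon\le1$, this also gives $\mathcal R\le C$.

For the lower bound, restrict the expectation in Lemma B.1 to the event $|\zeta|\le L$. By (6) and the independence of $\zeta$ and $M$,
$$\mathcal R\ \ge\ \frac{A_{n,d}}{\mu_1}\,\mathbb E\big[|\zeta|\mathbf 1_L\big]-C\,\mathbb E\big[\zeta^2\mathbf 1_L\big]\ \ge\ (c-CL)\,\mathbb E\big[|\zeta|\mathbf 1_L\big].$$
Taking $L=c/(2C)$ bounds $\mathcal R$ below by a positive absolute constant. ∎
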